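# Nonlinear Unknown Input Observability: The Exact Worst-Case Autobracket Depth for Analytic Systems in Canonical Form

Claude

*Autonomous unpublished manuscript*

## Abstract

When a nonlinear system is driven by unknown inputs, its observability codistribution is built from an infinite sequence of normalized Lie brackets, called autobrackets. For a system in canonical form with $n$ states and $m_w$ unknown inputs, Martinelli proved that depth $2n-m_w$ suffices. We determine how far this bound can be lowered for time-invariant analytic systems in canonical form, with ranks taken generically.

For driftless systems with a single unknown input, we obtain the exact worst-case depth for any number of independent known inputs and outputs. With one of each, it is $\min\{2n-1,\lceil 3n/2\rceil+1\}$. As a consequence, the bound of $3n-1$ iterations due to Sarafrazi, Kotta and Bartosiewicz drops to $\lceil 5n/2\rceil$. The improvement comes from the commutation relations of vector fields on the line. If a drift or a second unknown input is allowed, no improvement is possible and depth $2n-m_w$ is needed. In each case the worst depth is attained by an explicit polynomial system whose observability codistribution has full rank, while any smaller depth detects only the outputs.

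## 1 Introduction

An observability test decides which functions of the state can be recovered from the inputs and outputs of a system. When all the inputs are known, the rank condition of Hermann and Krener [1] does this by differentiating the outputs repeatedly. The computation ends at the first step that does not raise the rank.

Martinelli extended this test to unknown inputs (UIs), first for driftless systems with a single UI [2] and then for more general systems [3, 5]. Each step of the extended test also differentiates the outputs along new vector fields, the autobrackets. The rank can therefore stall and later grow again, and a different stopping rule is needed. The rule given in [2] does not cover all systems. Two later results remove this restriction:

- Sarafrazi, Kotta and Bartosiewicz [4] gave a criterion valid for every system in the class of [2]. They proved convergence within $3n-1$ steps for one known input and one output, and within one step fewer for each further independent channel.
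- Martinelli [5] extended their criterion to all systems in canonical form. Only autobrackets of depth at most $s+r$ are needed, where $s$ and $r$ are computable integers with $s+r\le 2n-m_w$.

To our knowledge, these are the best available bounds, and their optimality has not been settled. The more recent framework described in [6] fixes the known inputs in advance and uses no autobrackets. Here, as in [2–5], the known inputs can be chosen.

Section 2 defines the systems and the quantities to be bounded. Section 3 treats driftless systems with a single UI. Section 4 allows a drift or several UIs, and Section 5 concludes.

For time-invariant analytic systems in canonical form, the new results are:

1. The exact worst-case depth for driftless systems with a single UI (Theorem 3.1). With one known input and one output, it is smaller than $2n-1$ precisely when $n\ge6$.
2. For that same case of one known input and one output, convergence within $\lceil5n/2\rceil$ steps, and examples that need at least $2n$ steps when $n\ge 3$ (Theorem 3.2).
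3. The optimality of depth $2n-m_w$, and the exact worst-case step count $3n-2m_w$, when a drift is allowed or $m_w\ge2$ (Theorem 4.1).

## 2 System Characterization and the Problem of the Autobracket Depth

### 2.1 Basic equations

We consider the system

$$
\dot x=g^0(x)+\sum_{i=1}^{m_u}f^i(x)u_i+\sum_{j=1}^{m_w}g^j(x)w_j,\qquad y=[h_1(x),\dots,h_p(x)], \tag{1}
$$

where the $u_i$ are known, the $w_j$ are unknown, and $m_u,m_w\ge1$. The data are analytic on a connected open subset of $\mathbb R^n$.

Let $\mathcal K$ be the field of quotients of analytic functions. Unless another field is specified, spans and dimensions are over $\mathcal K$, so all ranks are generic ranks. We assume that $f^1,\dots,f^{m_u}$ are independent, that $dh_1,\dots,dh_p$ are independent, and that

$$\ell\triangleq n-p\ge1 .$$

We write $Xa=\mathcal L_Xa$ for the Lie derivative of a scalar $a$ along $X$, and $\partial_k=\partial/\partial x_k$.

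### 2.2 Canonical form and autobrackets

The following notions are from [5]. Select $m_w$ outputs $\tilde h_1,\dots,\tilde h_{m_w}$ and set

$$\mu^\alpha_j=g^\alpha\tilde h_j,\qquad \mu^0_0=1,\qquad \mu^j_0=0\qquad(0\le\alpha\le m_w,\ 1\le j\le m_w).$$

The system is in *canonical form* if some selection makes $\mu$ invertible. We always assume this and regard the selection as part of the system. With $\nu=\mu^{-1}$, define

$$
\widehat g^\alpha=\sum_\beta\nu^\alpha_\beta\, g^\beta,\qquad [X]^\alpha=\sum_\beta\nu^\alpha_\beta\,[g^\beta,X].
$$

For every scalar $a$,

$$[aX]^\alpha=(\widehat g^\alpha a)X+a[X]^\alpha. \tag{2}$$

An *autobracket of depth $j$* is a vector field obtained from some $f^i$ by $j$ of the operations $[\cdot]^\alpha$. Let $\mathcal B_j$ be the span of the differentials $d(\phi\tilde h_q)$, over all $q$ and all autobrackets $\phi$ of depth $j$. The test of [2, 3] is the recursion

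$$
\Omega_0=\operatorname{span}\{dh_1,\dots,dh_p\},\qquad
\Omega_{k+1}=\Omega_k+\sum_i\mathcal L_{f^i}\Omega_k+\sum_\alpha\mathcal L_{\widehat g^\alpha}\Omega_k+\mathcal B_k. \tag{3}
$$

Its limit $\mathcal O$ is the *observability codistribution*.

### 2.3 Depth and number of steps

Call a codistribution *invariant* if it is preserved by all $\mathcal L_{f^i}$ and $\mathcal L_{\widehat g^\alpha}$. Let $\mathcal O^{[J]}$ be the smallest invariant codistribution containing $\Omega_0+\mathcal B_0+\dots+\mathcal B_J$.

**Definition 2.1.** The *depth* $N$ of the system is the least $J\ge0$ with $\mathcal O^{[J]}=\mathcal O$. Its *number of steps* $T$ is the least $k$ with $\Omega_k=\mathcal O$.

Algorithms 3.1 and 4.1 of [5] compute $\mathcal O^{[s+r]}$, where $s\le n-m_w+1$ and $r\le n-m_u$. Theorems 3.1 and 4.1 of [5] state that the result is $\mathcal O$. Hence

$$N\le s+r\le 2n-m_w. \tag{4}$$

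We use (4) only in Section 4.

If $k\ge N$ and $\Omega_{k+1}=\Omega_k$, then $\Omega_k$ is invariant and contains $\mathcal B_0,\dots,\mathcal B_N$, so it equals $\mathcal O$. From step $N$ on, the dimension therefore grows at every step until convergence. Since $\dim\Omega_N\ge p$,

$$T\le N+\ell. \tag{5}$$

## 3 Systems in Canonical Form: the Driftless Case with a Single UI

In this section $g^0=0$ and $m_w=1$. We write $g=g^1$, $h=\tilde h_1$ and $L=\mathcal L_gh\neq0$. Then

$$\widehat g=\frac gL,\qquad [X]=\frac{[g,X]}{L}.$$

The $j$-fold autobracket is denoted by $[X]^{(j)}$.

### 3.1 The solution

Set

$$
N^*=\max\Big\{\ell+1,\ \ n-m_u+1+\min\big(\ell,\ 2+\lfloor \ell/2\rfloor\big)\Big\}.
$$

**Theorem 3.1.** *Let $1\le p<n$ and $1\le m_u\le n$. Consider driftless systems with a single UI that satisfy the assumptions of Section 2.*

1. *Every such system has $N\le N^*$.*
2. *There is such a system, with polynomial vector fields and linear outputs, for which $\mathcal O^{[N^*-1]}=\Omega_0$ and $\dim\mathcal O=n$. In particular, $N=N^*$.*

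Thus, for this class, $s+r$ can be replaced by $\min\{s+r,N^*\}$ in the algorithms of [5], and no smaller function of $(n,p,m_u)$ can replace $N^*$. For $p=m_u=1$,

$$N^*=\min\{2n-1,\ \lceil3n/2\rceil+1\}.$$

**Theorem 3.2.** *Every system considered in Theorem 3.1 has $T\le N^*+\ell$. For $p=m_u=1$, this gives $T\le\lceil5n/2\rceil$. For each $n\ge3$, some such system with $p=m_u=1$ has $T\ge2n$.*

### 3.2 Ingredients of the solution

#### The covectors $\omega_i$

For a differential form $\omega$, set $\delta\omega=\mathcal L_g\omega/L$. Define

$$\omega_0=dh,\qquad\omega_{i+1}=\delta\omega_i .$$

In particular, $\omega_1=dL/L$. For a scalar $a$, a covector $\omega$ and a vector field $X$, the Leibniz rule and $g=L\widehat g$ give

$$\delta(a\omega)=(\widehat ga)\omega+a\,\delta\omega,\qquad \delta\,da=d(\widehat ga)+(\widehat ga)\,\omega_1, \tag{6}$$

$$\omega([X])=\widehat g\big(\omega(X)\big)-(\delta\omega)(X), \tag{7}$$

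$$[X]=[\widehat g,X]-\omega_1(X)\,\widehat g. \tag{8}$$

#### The spaces $P_j$

Let $\Omega\supseteq\Omega_0$ be an invariant codistribution spanned by differentials. The set

$$\mathcal F=\{a\in\mathcal K:\ da\in\Omega\}$$

is a field that contains the outputs and is preserved by $\widehat g$ and the $f^i$. A vector field $X$ preserves $\mathcal F$ if and only if $\mathcal L_X\Omega\subseteq\Omega$. Define

$$P_j=\{X:\ X\mathcal F\subseteq\mathcal F\ \text{ and }\ \omega_0(X),\dots,\omega_j(X)\in\mathcal F\}.$$

These form a decreasing sequence of vector spaces over $\mathcal F$. Since $h\in\mathcal F$, the space $P_0$ consists of all the fields that preserve $\mathcal F$.

**Lemma 3.1.** *Let $X\in P_0$ and $j\ge0$.*

*(a) $X\in P_{j+1}$ if and only if $[X]\in P_j$.*

*(b) $X\in P_j$ if and only if $[X]^{(i)}h\in\mathcal F$ for all $i\le j$.*

*Proof.* By (7), $\omega_{i+1}(X)=\widehat g(\omega_i(X))-\omega_i([X])$. If $X\in P_{j+1}$, then $[X]$ preserves $\mathcal F$ by (8), and this identity gives $[X]\in P_j$. The converse follows from the same identity by induction on $i$. This proves (a), and with it the "only if" part of (b). Iterating the identity gives

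$$\omega_k(X)=\sum_{i=0}^k(-1)^i\binom ki\,\widehat g^{\,k-i}\big([X]^{(i)}h\big),$$

which proves the "if" part. ◀

#### The integer $\kappa$

Let $o=\dim\Omega$. Let $\kappa\ge0$ be the least integer such that $\omega_{\kappa+1}$ belongs to

$$\Lambda=\Omega+\operatorname{span}\{\omega_1,\dots,\omega_\kappa\}.$$

Then $\dim\Lambda=o+\kappa$, so $\kappa\le\ell$. Since $\omega_1\in\Lambda$, equation (6) shows that $\delta\Lambda\subseteq\Lambda$. Hence $\Lambda$ contains every $\omega_i$, and its annihilator $Z=\Lambda^\perp$ lies in every $P_j$. Set

$$\pi_j=\dim_{\mathcal F}(P_j/Z).$$

Fix a basis $da_1,\dots,da_o$ of $\Omega$. The map $X\mapsto(Xa_1,\dots,Xa_o,\omega_1(X),\dots,\omega_\kappa(X))$ embeds $P_\kappa/Z$ in $\mathcal F^{o+\kappa}$. Therefore

$$\pi_\kappa\le o+\kappa. \tag{9}$$

### 3.3 Proof

The upper bound rests on the following inequality, which we prove separately as Proposition 3.1 in Section 3.4:

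$$\pi_{\kappa+1}\le o+1+\lfloor\kappa/2\rfloor. \tag{10}$$

#### Proof of Theorem 3.1, first statement

We may assume $N\ge1$, and we take $\Omega=\mathcal O^{[N-1]}$. If $N\le\kappa+1$, then $N\le\ell+1\le N^*$. So let $N\ge\kappa+2$.

The codistribution $\Omega$ contains $\mathcal B_0,\dots,\mathcal B_{N-1}$ but not $\mathcal B_N$. By Lemma 3.1(b), all the $f^i$ lie in $P_{N-1}$ and one of them, $f$, does not lie in $P_N$. By Lemma 3.1(a),

$$[f]^{(i)}\in P_{N-1-i}\setminus P_{N-i}\qquad(0\le i<N).$$

All the inclusions $P_0\supset P_1\supset\dots\supset P_N$ are therefore strict.

At least $m_u-\dim_{\mathcal K}Z=m_u-n+o+\kappa$ of the $f^i$ are independent modulo $Z$ over $\mathcal K$, and hence over $\mathcal F$. It follows that

$$\pi_{\kappa+1}\ \ge\ \pi_{N-1}+(N-\kappa-2)\ \ge\ N+m_u-n+o-2.$$

On the other hand, (9) and strictness give $\pi_{\kappa+1}\le o+\kappa-1$. Together with (10), this yields

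$$N\le n-m_u+1+\min\big(\kappa,\ 2+\lfloor\kappa/2\rfloor\big)\le N^*. \qquad◀$$

#### Proof of Theorem 3.1, second statement

Assume first that $\ell\ge2$. Set $b=\max(2,\lceil\ell/2\rceil)$, so that

$$N^*-1=\ell+\max(0,\ n+2-m_u-b). \tag{11}$$

**The field $g$ and the outputs.** Give $x_1$ weight $-1$, and give $x_k$ weight $k-1$ for $k\ge2$. Let $R(x_1,\dots,x_\ell)$ be a polynomial, homogeneous of weight $\ell$, to be chosen below. Take

$$
g=x_1\Big(x_1x_2\partial_1+\sum_{k=2}^{n-1}x_{k+1}\partial_k+\partial_n-R\,\partial_\ell\Big), \tag{12}
$$

with outputs $x_{\ell+1},\dots,x_n$ and $h=x_n$. Then $L=x_1$, and $\widehat g$ is the field in parentheses.

Put $\theta_1=dx_1/x_1=\omega_1$ and $\theta_k=dx_k$ for $k\ge2$. By (6),

$$
\begin{aligned}
\delta\theta_k&=\theta_{k+1}+x_{k+1}\theta_1\qquad(k<n,\ k\ne\ell),\\
\delta\theta_\ell&=\theta_{\ell+1}-dR+(x_{\ell+1}-R)\theta_1,\qquad \delta\theta_n=\theta_1.
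\end{aligned}\tag{13}
$$

Let $D_0=\sum_{k=2}^{n-1}x_{k+1}\partial_k$. Define polynomials $c_{ik}$, for $1\le k\le i\le \ell+1$, by $c_{ii}=1$ and

$$c_{i+1,1}=D_0c_{i1}+\sum_{k=1}^ic_{ik}x_{k+1},\qquad c_{i+1,k}=D_0c_{ik}+c_{i,k-1}\quad(2\le k\le i).$$

They do not depend on $R$. By induction, $c_{ik}$ is homogeneous of weight $i-k$ and involves only $x_2,\dots,x_{i-k+1}$. The fields $\widehat g$ and $D_0$ agree on polynomials in $x_2,\dots,x_{\ell-1}$. Hence (13) gives $\omega_i=\sum_{k\le i}c_{ik}\theta_k$ for $1\le i\le\ell$, and

$$
\omega_{\ell+1}\equiv dx_{\ell+1}+\sum_{k=2}^{\ell}\big(c_{\ell+1,k}-\partial_kR\big)\,dx_k\pmod{\theta_1}. \tag{14}
$$

**The choice of $R$.** Take $R=R_0+x_1x_2^{\ell+1}$, where $R_0=0$ if $\ell=2$, and otherwise

$$R_0=\int_0^{x_{b+1}}c_{\ell+1,b+1}\,dx_{b+1}+\sum_{k=b+2}^{\ell}c_{\ell+1,k}\,x_k .$$

This polynomial has weight $\ell$. Since $\ell\le2b$, the integrand involves only $x_2,\dots,x_{b+1}$, and the coefficients in the sum involve only $x_2,\dots,x_b$. Therefore

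$$\partial_kR=c_{\ell+1,k}\qquad(b<k\le\ell). \tag{15}$$

**The known inputs.** Let $e_1,\dots,e_n$ be the frame dual to $\omega_1,\dots,\omega_\ell,dx_{\ell+1},\dots,dx_n$. For $a\ge\ell$ we have $e_a=\partial_a$. For $2\le a\le\ell$, inverting the unitriangular matrix $(c_{ik})$ gives

$$e_a=\partial_a+\sum_{a<k\le\ell}\epsilon_{ka}\partial_k,$$

where $\epsilon_{ka}$ is a polynomial in $x_2,\dots,x_\ell$ of weight $k-a$.

Set $q_a=\omega_{\ell+1}(e_a)$. Applying (7) to each covector of the coframe, and using (13), we obtain

$$[e_a]=-e_{a-1}-q_ae_\ell\quad(2\le a\le\ell),\qquad [e_a]=-e_{a-1}\quad(\ell<a\le n). \tag{16}$$

By (14) and (15), $q_a=0$ for $b<a\le\ell$.

Next, let

$$E=x_1\partial_1-\sum_{k=2}^n(k-1)x_k\partial_k.$$

This field multiplies a homogeneous polynomial by minus its weight, while $\widehat g-\partial_n$ raises weights by one. Thus $[\widehat g-\partial_n,E]=\widehat g-\partial_n$. Also $[\partial_n,E]=-(n-1)\partial_n$ and $\omega_1(E)=1$, so (8) gives $[E]=-n\partial_n$. With $e_{n+1}=E/n$, we conclude that

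$$[e_a]=-e_{a-1}\qquad(b<a\le n+1). \tag{17}$$

We take $f^i=e_{n+2-i}$ for $i=1,\dots,m_u$. These fields are polynomial. They are independent because, among $e_2,\dots,e_{n+1}$, only $e_{n+1}$ has a component along $\partial_1$.

**Depth $N^*-1$ detects only the outputs.** The fields $\widehat g,e_2,\dots,e_{n+1}$ send each output to a constant or to a constant multiple of an output. So $\Omega_0$ is invariant, and for $\Omega=\Omega_0$ all these fields lie in $P_0$.

For $2\le a\le b$, the functions $\omega_0(e_a),\dots,\omega_\ell(e_a)$ are constant, so $e_a\in P_\ell$. By (17) and Lemma 3.1(a), $e_a\in P_{\ell+a-b}$ for $b\le a\le n+1$. By (11), every $f^i$ then lies in $P_{N^*-1}$. Lemma 3.1(b) gives $\mathcal O^{[N^*-1]}=\Omega_0$.

**The codistribution $\mathcal O$ has full rank.** Now take $\Omega=\mathcal O$. By Lemma 3.1, the $\mathcal F$-space $P_\infty=\bigcap_jP_j$ contains $f^1=e_{n+1}$ and is closed under the autobracket. If $e_a\in P_\infty$, then $q_a\in\mathcal F$. Descending through (17) and (16), we find $e_2\in P_\infty$. So $q_2\in\mathcal F$, and $e_2$ preserves $\mathcal F$.

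By (14),

$$q_2=Q-(\ell+1)x_1x_2^\ell,$$

where $Q$ is a polynomial of weight $\ell-1$ in $x_2,\dots,x_\ell$. The field $e_2$ lowers the weight of such polynomials by one, and $e_2x_1=0$, $e_2x_2=1$. Applying it $\ell$ times to $q_2$ gives $-(\ell+1)!\,x_1$.

Hence $x_1\in\mathcal F$. Then $x_2=(\widehat gx_1)/x_1\in\mathcal F$, and $x_{k+1}=\widehat gx_k\in\mathcal F$ for $2\le k<\ell$. Therefore $\dim\mathcal O=n$.

**The case $\ell=1$.** Here $N^*=n+2-m_u$. Use (12) and the same outputs, with $R=x_1^2$. Let $e_1=x_1\partial_1$ and $e_a=\partial_a$ for $a\ge2$, and take $f^i=e_{n+1-i}$. By (8), $[e_a]=-e_{a-1}$ for $2\le a\le n$.

Again $\Omega_0$ is invariant. For $\Omega=\Omega_0$ we have $e_1\in P_1$, hence $e_a\in P_a$, and so $\mathcal O^{[N^*-1]}=\Omega_0$. For $\Omega=\mathcal O$ we have $e_1\in P_\infty$, so $\omega_2(e_1)=x_2-2x_1\in\mathcal F$ and $\dim\mathcal O=n$. ◀

#### Proof of Theorem 3.2

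The upper bounds follow from Theorem 3.1 and (5).

For the lower bound, take (12) with $\ell=n-1$ and $R=0$, and let $f=E$. Equations (13), (14), (16) and $[E]=-n\partial_n$ still hold. For $\Omega=\mathcal O$ they give $e_\ell\in P_\infty$, so $\mathcal F$ contains $q_\ell=c_{\ell+1,\ell}=c_{21}=x_2$. Applying $\widehat g$ repeatedly gives $dx_{n-1}\in\mathcal O$.

Let $a_k^j=\theta_k([f]^{(j)})$. By (7) and (13),

$$a_k^{j+1}=\widehat ga^j_k-a^j_{k+1}-x_{k+1}a^j_1\quad(k<n),\qquad a_n^{j+1}=\widehat ga^j_n-a^j_1 .$$

At $j=1$, the only nonzero entry is $a_n^1=-n$. By induction, for $j\ge1$, $a^j_k$ is a polynomial in $x_2,\dots,x_n$ whose monomials have weight at most $j+k-n-1$. The second recurrence then shows that the nonconstant monomials of $a_n^j=[f]^{(j)}h$ have weight at most $j-n-1$. Finally, $fh=-(n-1)x_n$.

The field $f$ preserves weights, and $\widehat g$ raises them by at most one. So $\Omega_k$ is spanned by $dx_n$ and differentials of polynomials in $x_2,\dots,x_n$ of weight at most $k-n-2$. Since $x_{n-1}$ has weight $n-2$, we have $dx_{n-1}\notin\Omega_{2n-1}$. ◀

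### 3.4 Intermediate technical results

It remains to prove (10). The covectors $\omega_i$ satisfy the Maurer–Cartan equations of the Lie algebra of formal vector fields on the line that vanish at the origin. Equations of this kind are classical in the theory of Godbillon–Vey sequences and Gelfand–Fuks cohomology [7, 8]. We verify them directly.

**Lemma 3.2.** *For every $i\ge1$,*

$$d\omega_i=-\sum_{k=1}^{i}\binom ik\,\omega_k\wedge\omega_{i+1-k}.$$

*Proof.* For $i=1$, both sides vanish. The operator $\delta$ is a derivation of the exterior algebra. Since $d$ commutes with $\mathcal L_g$, we have $d\,\delta\omega=\delta\,d\omega-\omega_1\wedge\delta\omega$. The formula for $i$ therefore gives

$$d\omega_{i+1}=-\sum_{k=1}^i\binom ik\big(\omega_{k+1}\wedge\omega_{i+1-k}+\omega_k\wedge\omega_{i+2-k}\big)-\omega_1\wedge\omega_{i+1}.$$

By Pascal's rule, this is the formula for $i+1$. ◀

**Proposition 3.1.** *For every $\Omega$ as in Section 3.2, $\pi_{\kappa+1}\le o+1+\lfloor\kappa/2\rfloor$.*

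*Proof.* For $\kappa=0$, use (9). Let $\kappa\ge1$, and let $V$ be the kernel of the $\mathcal F$-linear map

$$P_{\kappa+1}\to\mathcal F^o,\qquad X\mapsto(Xa_1,\dots,Xa_o).$$

The elements of $V$ annihilate $\mathcal F$, and $\pi_{\kappa+1}\le o+\dim_{\mathcal F}(V/Z)$.

Define the *order* of $X\in V\setminus Z$ as the least $i$ with $\omega_i(X)\ne0$. It lies in $\{1,\dots,\kappa\}$. The covectors $\omega_1,\dots,\omega_\kappa$ embed $V/Z$ in $\mathcal F^\kappa$. By Gaussian elimination, $\dim_{\mathcal F}(V/Z)$ is the number of orders that occur.

Suppose that $X,Y\in V$ have distinct orders $a,a'$ with $a+a'=\kappa+2$. For $1\le i\le\kappa+1$, the functions $\omega_i(X)$ and $\omega_i(Y)$ lie in $\mathcal F$, so $X$ and $Y$ annihilate them. Cartan's formula and Lemma 3.2 then give

$$\omega_i([X,Y])=-d\omega_i(X,Y)=\sum_{k=1}^i\binom ik\big(\omega_k(X)\,\omega_{i+1-k}(Y)-\omega_k(Y)\,\omega_{i+1-k}(X)\big).$$

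For $i\le\kappa$ every term vanishes, because $i+1<a+a'$. The field $[X,Y]$ also annihilates $\mathcal F$, so $[X,Y]\in Z$. But for $i=\kappa+1$,

$$\omega_{\kappa+1}([X,Y])=\frac{(\kappa+1)!}{a!\,a'!}\,(a'-a)\,\omega_a(X)\,\omega_{a'}(Y)\ne0.$$

This contradicts $\omega_{\kappa+1}\in\Lambda$.

So at most one order occurs in each orbit of the reflection $a\mapsto\kappa+2-a$ of $\{2,\dots,\kappa\}$. There are $\lfloor\kappa/2\rfloor$ orbits. Allowing also the order $1$ gives the bound. ◀

### 3.5 Application

For $n=4$ and $p=m_u=1$, the construction in Theorem 3.1 gives, after rescaling $u$,

$$
\begin{aligned}
\dot x_1&=x_1u+x_1^2x_2\,w, & \dot x_3&=-2x_3u+x_1(x_4-x_2x_3-x_1x_2^4)\,w,\\
\dot x_2&=-x_2u+x_1x_3\,w, & \dot x_4&=-3x_4u+x_1w,\qquad y=x_4 .
\end{aligned}
$$

The functions $[f]^{(j)}h$, for $j=0,\dots,7$, are

$$-3x_4,\quad-4,\quad0,\quad0,\quad0,\quad-4,\quad0,\quad-4\,(2x_3+x_2^2-4x_1x_2^3).$$

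Depth $6$ gives rank $1$, and depth $7$ gives rank $4$.

The delay is also visible in the output trajectories, so it does not depend on how the test is organized.

**Proposition 3.2.** *Consider the system constructed for Theorem 3.1 with $p=m_u=1$. Let $x,x'$ be initial states with $x_n=x'_n$ and $x_1x_1'\ne0$. For every analytic UI $w$ there is a polynomial UI $w'$ such that, for every bounded measurable $u$, the outputs from $(x,w)$ and $(x',w')$ differ by $O(t^{N^*+1})$ as $t\to0^+$.*

*Proof.* Let $G=wg+\sum_{i\ge0}w^{(i+1)}\partial/\partial w^{(i)}$ and $v_j=G^jh$. For $j\ge1$, $v_j$ equals $x_1w^{(j-1)}$ plus a function of the state and of lower derivatives of $w$. We can therefore choose $w'$ so that $v_0,\dots,v_{N^*}$ have the same initial values in both experiments.

For a field $X$ on the state space, $[G,X]=v_1[X]$. Hence $\operatorname{ad}_G^if$ is a combination of $f,\dots,[f]^{(i)}$ with coefficients polynomial in $v_1,\dots,v_i$. For $i<N^*$, the function $[f]^{(i)}h$ lies in $\mathbb R[x,1/x_1]$ and has its differential in $\Omega_0$, so it is a polynomial in $v_0=x_n$. The identity

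$$fv_j=\sum_{i=0}^j(-1)^i\binom ji\,G^{j-i}\big((\operatorname{ad}^i_Gf)h\big)$$

now shows that $fv_j$ is a polynomial in $v_0,\dots,v_j$ for $j<N^*$.

By induction, every Lie derivative of $h$ along $f$ and $G$ of order $k\le N^*$ is a polynomial in $v_0,\dots,v_k$. It therefore has the same initial value in both experiments. Apply the fundamental theorem of calculus $N^*+1$ times along each trajectory. The two resulting expansions in iterated integrals agree, apart from remainders that are $O(t^{N^*+1})$. ◀

## 4 Systems in Canonical Form: the Case of a Drift or Multiple UIs

### 4.1 The solution

The improvement of Section 3 does not extend to these systems.

**Theorem 4.1.** *Let $n>m_w\ge1$. Among the systems of Section 2 with $n$ states and $m_w$ UIs, the largest depth is $2n-m_w$ and the largest number of steps is $3n-2m_w$. Both are attained by one polynomial system with $m_u=1$, $p=m_w$, $\mathcal O^{[N-1]}=\Omega_0$ and $\dim\mathcal O=n$. If $m_w\ge2$, this system can be taken driftless.*

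### 4.2 Proof

The upper bounds follow from (4), (5) and $p\ge m_w$.

**The system.** Let $\ell=n-m_w$, $\tilde h_j=x_{\ell+j}$, $f=\partial_n$ and

$$\Gamma=\sum_{k=1}^{n-1}x_{k+1}\partial_k+\tfrac12x_1^2\,\partial_\ell+x_1\partial_{\ell+1}.$$

We treat two systems together.

- With a drift: $g^0=\Gamma$, and $g^j=\partial_{\ell+j}$ for $j\ge1$. Put $*=0$.
- Without a drift, for $m_w\ge2$: $g^{m_w}=\partial_n+\Gamma$, and $g^j=\partial_{\ell+j}$ for $1\le j<m_w$. Put $*=m_w$.

In both cases,

$$\widehat g^*=g^*-\sum_{j\ge1,\ j\ne*}(\Gamma x_{\ell+j})\,g^j,\qquad\widehat g^\alpha=g^\alpha\quad(\alpha\ne*).$$

These fields and $f$ send the outputs to constants, so $\Omega_0$ is invariant. Moreover, $[\partial_k]^\alpha=0$ for $\alpha\ne*$, while

$$[\partial_k]^*=-\partial_{k-1}\quad(k\ge2),\qquad[\partial_1]^*=-x_1\partial_\ell-\partial_{\ell+1}.$$

**Its autobrackets.** Those of depth less than $n$ are constant fields. Those of depth $n$ are $0$ or $\pm(x_1\partial_\ell+\partial_{\ell+1})$. By (2), those of depth $n+j$ have the form

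$$a_0\partial_{\ell+1}+\sum_{k=1}^\ell a_k\partial_k.$$

For $\alpha\neq *$, the operation $[\cdot]^\alpha$ replaces each $a_k$ by $\widehat g^\alpha a_k$. The operation $[\cdot]^*$ acts by

$$a_k\mapsto\widehat g^*a_k-a_{k+1}\quad(0\le k<\ell),\qquad a_\ell\mapsto\widehat g^*a_\ell-a_0-x_1a_1. \tag{18}$$

Let $\mathcal A_i$ be $\mathbb R$ for $i\le0$, $\mathbb R[x_1,\dots,x_i]$ for $1\le i\le\ell$, and $\mathbb R[x_1,\dots,x_n]$ for $i>\ell$. The fields $f$ and $\widehat g^\alpha$ map $\mathcal A_i$ into $\mathcal A_{i+1}$. By induction on $j$, the coefficients at depth $n+j$ satisfy

$$a_k\in\mathcal A_{j+k+1-\ell}. \tag{19}$$

Only $a_0$ contributes to the Lie derivatives of the outputs. Hence $\mathcal B_J\subseteq\operatorname{span}\,d\mathcal A_{J+1-n-\ell}$ for every $J$, which implies

$$\mathcal O^{[n+\ell-1]}=\Omega_0,\qquad\Omega_k\subseteq\Omega_0+\operatorname{span}\,d\mathcal A_{k-n-\ell}. \tag{20}$$

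**Its observability codistribution.** Apply only the operation $[\cdot]^*$. By (18) and (19), the coefficient $a_{\ell-j}$ at depth $n+j$ is $\pm x_1$ for $0\le j\le\ell$. Taking $j=\ell$ gives $dx_1\in\mathcal O$. Since $\widehat g^*x_k=x_{k+1}$ for $k<\ell$, we obtain $\dim\mathcal O=n$.

The first relation in (20) now gives $N\ge n+\ell=2n-m_w$. The second shows that $dx_\ell\notin\Omega_k$ for $k<n+2\ell$, so $T\ge3n-2m_w$. ◀

## 5 Conclusion

For time-invariant analytic systems in canonical form, the depth bound $2n-m_w$ of [5] is optimal whenever a drift is allowed or there are at least two unknown inputs. Driftless systems with a single unknown input behave differently, because of the structure equations in Lemma 3.2. Their worst-case depth is exactly $N^*$, which equals $\lceil3n/2\rceil+1$ for one known input, one output and $n\ge4$.

For this last case we have not determined the exact worst-case number of steps of recursion (3). Theorem 3.2 places it between $2n$ and $\lceil5n/2\rceil$.

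## References

[1] R. Hermann and A. J. Krener, Nonlinear controllability and observability, *IEEE Transactions on Automatic Control* 22 (1977), 728–740.

[2] A. Martinelli, Nonlinear unknown input observability: extension of the observability rank condition, *IEEE Transactions on Automatic Control* 64 (2019), 222–237.

[3] A. Martinelli, *Observability: A New Theory Based on the Group of Invariance*, SIAM, 2020.

[4] M. A. Sarafrazi, Ü. Kotta and Z. Bartosiewicz, On the stopping criteria in nonlinear unknown input observability condition, *IEEE Transactions on Automatic Control* 67 (2022), 4733–4737.

[5] A. Martinelli, Nonlinear unknown input observability and unknown input reconstruction: the general analytical solution, *Information Fusion* 85 (2022), 23–51. Theorem and algorithm numbers refer to arXiv:2201.07610.

[6] A. Martinelli, Structural foundations of nonlinear systems with unknown inputs: the UID-induced normal form and minimal-sensing structure-from-motion, arXiv:2610.05939, 2026.

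[7] C. Godbillon and J. Vey, Un invariant des feuilletages de codimension 1, *Comptes Rendus de l'Académie des Sciences, Série A* 273 (1971), 92–95.

[8] D. B. Fuks, *Cohomology of Infinite-Dimensional Lie Algebras*, Consultants Bureau, 1986.
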